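\documentclass[fleqn,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,geometry,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}
\renewcommand{\theproposition}{\Alph{proposition}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}

\begin{document}

\begin{flushleft}
\LARGE{Defined contribution pension management with common shocks in stock, salary and volatility: the optimal strategy and the critical horizon}
\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract}

\noindent We study investment under quadratic loss for a defined contribution (DC) pension plan exposed to inflation and mortality. One Heston variance process drives both the stock and the salary. The stock, the salary, the variance and the price index may jump together. Our main assumptions are a constant finite jump intensity, bounded upward variance jumps, other jumps with moments of all orders, imperfect correlation between salary and stock, an excess return that stays risky at zero variance, and positive mortality whenever the risk premium depends on the variance. We prove that the minimal loss is finite if and only if the time to retirement is less than an explicit $T^*\in(0,\infty]$, the explosion time of the second moment of the salary. Below $T^*$ the value function is a classical solution of the Hamilton-Jacobi-Bellman equation, and the unique optimal strategy is affine in wealth and salary. We also find the logarithmic rate at which the loss blows up at $T^*$. Under these assumptions, this solves both extensions proposed by Zhang and Tian and gives the exact range of horizons on which a value formula of their type holds.

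\medskip
\noindent\textbf{Keywords}

\noindent DC pension plan, Stochastic volatility, Common shocks, Inflation, Moment explosion, Verification theorem

\section{Introduction}

A member of a defined contribution (DC) pension plan pays a share of each salary into a fund and bears the investment risk until retirement. This accumulation phase lasts for decades. A model of it should therefore allow for a random salary, changing volatility, inflation and sudden shocks, and its conclusions should be valid over long horizons.

Stochastic volatility in DC plans is treated by Guan and Liang \cite{Guan} and Zeng et al.\ \cite{Zeng}, and jumps by Sun et al.\ \cite{Sun} and Zhang and Guo \cite{ZhangGuo}. Feng et al.\ \cite{Feng} study mean-variance management with mortality when the contributions are spanned by traded assets. The closest work to ours is Zhang and Tian \cite{ZT}. Their salary has a Heston variance, the two share a Poisson shock, and the trustee minimizes a quadratic loss in real wealth. They solve the Hamilton-Jacobi-Bellman (HJB) equation in closed form, without a verification argument and without restricting the horizon. Their stock has deterministic volatility and jumps on its own. They propose two further problems: a Heston stock that jumps together with its variance, and common shocks between the stock and the salary.

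Both problems are related to quadratic hedging. For a square integrable terminal claim in a semimartingale market, \v{C}ern\'y and Kallsen \cite{CK07} and Jeanblanc et al.\ \cite{JMSS} characterize the optimal hedge through an opportunity process. Formulas are available when this process is exponential-affine, see \cite{CK08,KV} and, for Volterra models with jumps, Dro and Gnabeyeu \cite{DG}. Outside the affine class, De Franco et al.\ \cite{DTW} give a triangular system of integro-differential equations with a smooth solution, for pure jump models with bounded coefficients and a restricted horizon. The results on stochastic Riccati equations with jumps in Zhang et al.\ \cite{ZDM} and Ding et al.\ \cite{Ding} also assume bounded coefficients. In our model the coefficients are unbounded, the variance diffusion degenerates at zero, and the solution is in general not exponential-affine.

Long horizons raise a second difficulty. Moments in Heston models can explode in finite time, see Andersen and Piterbarg \cite{AP} and Keller-Ressel \cite{KR}, and formal solutions of portfolio problems can fail for related reasons, see Korn and Kraft \cite{KK}. An explosion of the salary's second moment does not by itself decide the pension problem. The trustee can hedge part of the salary, and the investment opportunities may improve in the very states of high variance that cause the explosion.

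We treat both problems of \cite{ZT} in one model, under assumptions (A1)--(A4) of Section 2. Let $T^*$ be the explosion time of the salary's second moment. For horizons below $T^*$ we construct a classical solution of the HJB equation and prove that its feedback is the unique optimal strategy. No smallness condition on the risk premium or on the stock-variance correlation is needed. For horizons equal to or above $T^*$ we prove that every admissible strategy has infinite loss. Thus trading cannot postpone the explosion. This applies in particular to the model of \cite{ZT}, whose main theorem therefore needs a restriction on the horizon.

Section 2 introduces the market and the pension plan. Section 3 formulates the control problem and states the results. Section 4 concludes, and the Appendix contains the proofs.

\section{Model assumptions and notations}

Fix a retirement time $T>0$. The probability space $(\Omega,\mathscr F,\mathbb P)$ carries a six dimensional correlated Brownian motion with standard components. It consists of three independent groups, $(W_C,W_\Pi)$, $W_S$ and $(W_H,W_L,W_V)$. The constant correlations within the groups are $\rho_{\Pi C}$, $\rho_{HL}$, $\rho_{HV}$ and $\rho_{LV}$. There is also an independent Poisson random measure $N(dt,dy)$ with intensity $dt\,\nu(dy)$, where $\nu$ is a finite measure on a space of marks. The augmented natural filtration is $\{\mathscr F_t\}$. A mark produces a common shock when several of the jump sizes below are nonzero at it.

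\subsection{The financial market}

The cash account, the stock and the variance satisfy
\begin{align}
&\frac{dS_0(t)}{S_0(t)}=\bar m\,dt+\zeta\,dW_C(t),\\
&\frac{dS(t)}{S(t-)}=\big(\mu_S(t)+\gamma\theta V(t)\big)dt+\sigma_{SS}(t)dW_S(t)+\gamma\sqrt{V(t)}\,dW_H(t)\notag\\
&\hspace{5em}+\int\eta_S(t,y)N(dt,dy),\\
&dV(t)=\kappa(\delta-V(t))dt+\sigma_V\sqrt{V(t)}\,dW_V(t)+\int\eta_V(t,y)N(dt,dy).
\end{align}
Here $\bar m,\zeta,\theta\in\mathbb R$ and $\gamma\ge0$. The constant $\gamma$ is the exposure of the stock to the variance, and $\theta$ is the premium for that exposure. We put $\theta=0$ when $\gamma=0$. The price index follows
\begin{equation}
\frac{d\Pi(t)}{\Pi(t-)}=\mu_\Pi(t)dt+\sigma_\Pi(t)dW_\Pi(t)+\int\eta_\Pi(t,y)N(dt,dy).
\end{equation}

\subsection{The pension model}

The member's lifetime is independent of these processes and has mortality rate $\lambda(t)\ge0$. The fund receives a fixed share $\xi\in(0,1]$ of the nominal salary $\widehat L$, where
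\begin{equation}
\frac{d\widehat L(t)}{\widehat L(t-)}=\mu_L(t)dt+\sigma_{LS}(t)dW_S(t)+\sqrt{V(t)}\,dW_L(t)+\int\eta_L(t,y)N(dt,dy).
\end{equation}
The following assumptions hold throughout.
\begin{itemize}
\item[(A1)] $\kappa,\delta,\sigma_V>0$ and $2\kappa\delta\ge\sigma_V^2$. The functions $\mu_S,\mu_L,\mu_\Pi,\sigma_{SS},\sigma_{LS},\sigma_\Pi,\lambda$ are Lipschitz on $[0,T]$.
\item[(A2)] $\eta_S,\eta_L,\eta_\Pi>-1$, and $0\le\eta_V\le\bar\eta$ for a constant $\bar\eta$. For each of $\eta_S$, $\eta_L$, $\eta_V$ and $(1+\eta_\Pi)^{-1}$, the supremum norm and the Lipschitz constant in $t$ belong to $L^n(\nu)$ for all $n<\infty$.
\item[(A3)] $|\rho_{HL}|<1$, and $\zeta^2+\sigma_{SS}^2(t)+\int\eta_S^2(t,y)\nu(dy)>0$ for all $t\in[0,T]$.
\item[(A4)] If $\theta\ne0$, then $\min_{[0,T]}\lambda>0$.
\end{itemize}
By (A1) and (A2), $V$ stays positive when it starts from a positive value.

\begin{remark}
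The model of \cite{ZT} is the case $\gamma=0$ with five marks, one for each of its Poisson processes, and $\bar m=m+\zeta^2/2$. There $W_H$ plays no role and can be taken independent of everything else. The condition $\eta_V>-1$ used in \cite{ZT} has to be replaced by $\eta_V\ge0$, since $V$ comes arbitrarily close to zero with positive probability.
\end{remark}

\section{The optimal portfolio}

Let $X$ be the wealth divided by $\Pi$, and let $L=\widehat L/\Pi$. The control $u(t)$ is the real amount held in the stock. We use the amount because the proportion $u(t)/X(t-)$ is undefined at zero wealth. It\^o's formula gives
\begin{equation}\label{state}
dX(t)=X(t-)dR_1(t)+u(t)dR_0(t)+\xi L(t)dt,\qquad dL(t)=L(t-)dR_2(t),
\end{equation}
where
\begin{align*}
&dR_0=b_0dt+dM_0+\int g_0\,N(dt,dy),\\
&dR_i=b_idt+dM_i+\int(g_i-1)N(dt,dy),\qquad i=1,2.
\end{align*}
With $v$ the current variance, the coefficients are
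\begin{align*}
&b_0=\mu_S+\gamma\theta v-\bar m+\zeta\sigma_\Pi\rho_{\Pi C},&&dM_0=\sigma_{SS}dW_S+\gamma\sqrt v\,dW_H-\zeta dW_C,\\
&b_1=\bar m-\mu_\Pi+\sigma_\Pi^2-\zeta\sigma_\Pi\rho_{\Pi C},&&dM_1=\zeta dW_C-\sigma_\Pi dW_\Pi,\\
&b_2=\mu_L-\mu_\Pi+\sigma_\Pi^2,&&dM_2=\sigma_{LS}dW_S+\sqrt v\,dW_L-\sigma_\Pi dW_\Pi,
\end{align*}
and
\[
g_0=\frac{\eta_S}{1+\eta_\Pi},\qquad g_1=\frac1{1+\eta_\Pi},\qquad g_2=\frac{1+\eta_L}{1+\eta_\Pi}.
\]
We add $b_3=0$, $M_3=0$ and $g_3=1$. Define $c_{ij}$ and $d_i$ by $d\langle M_i,M_j\rangle=c_{ij}dt$ and $d\langle M_i,V\rangle=d_iv\,dt$. Then $d_0=\gamma\sigma_V\rho_{HV}$, $d_2=\sigma_V\rho_{LV}$ and $d_1=d_3=0$. The only $c_{ij}$ that depend on $v$ are
\begin{align*}
&c_{00}=\zeta^2+\sigma_{SS}^2+\gamma^2v,\qquad c_{22}=\sigma_{LS}^2+\sigma_\Pi^2+v,\\
&c_{02}=c_{20}=\sigma_{SS}\sigma_{LS}+\zeta\sigma_\Pi\rho_{\Pi C}+\gamma\rho_{HL}v.
\end{align*}

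\begin{definition}
A strategy $u$ on $[t,T]$ is admissible if it is predictable and $\E\big[(\int_t^Tu^2(s)ds)^{q/2}\big]<\infty$ for some $q>1$.
\end{definition}

This class is larger than the usual square integrable one, which strengthens both the optimality statement and the explosion statement below.

As in \cite{ZT}, the losses at retirement and at earlier death are $\ell_i(x)=[\alpha_i+\beta_i(x-X_i^*)]^2$ for $i=1$ and $i=2$ respectively. We only require $\beta_1\beta_2\neq0$. Put $\Lambda(t,s)=e^{-\int_t^s\lambda}$. For an initial state $x\in\mathbb R$, $l>0$, $v>0$, the expected loss is
\begin{equation}
J(t,x,l,v;u)=\E\Big[\int_t^T\Lambda(t,s)\lambda(s)\ell_2(X(s))ds+\Lambda(t,T)\ell_1(X(T))\Big]\in[0,\infty].
\end{equation}
The value function $\varphi$ is the infimum of $J$ over admissible strategies.

Write $\cG f=f_t+\frac12\sigma_V^2vf_{vv}+\kappa(\delta-v)f_v$. The HJB equation is $\min_u\Psi[\varphi](u)=0$ with $\varphi(T,\cdot)=\ell_1$, where
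\begin{align}
\Psi[\varphi](u)={}&\cG\varphi-\lambda\varphi+\lambda\ell_2+(b_1x+b_0u+\xi l)\varphi_x+b_2l\varphi_l+v(d_0u\varphi_{xv}+d_2l\varphi_{lv})\notag\\
&+\tfrac12(c_{11}x^2+2c_{01}xu+c_{00}u^2)\varphi_{xx}+(c_{12}x+c_{02}u)l\varphi_{xl}+\tfrac12c_{22}l^2\varphi_{ll}\notag\\
&+\int\big[\varphi(t,g_1x+g_0u,g_2l,v+\eta_V)-\varphi\big]d\nu.\label{hjb}
\end{align}
For a function $f(t,v)$ let $f^+=f(t,v+\eta_V)$. For $i,j\in\{1,2,3\}$ define
\begin{align}
&\cL_{ij}f=\cG f+(d_i+d_j)vf_v+(b_i+b_j+c_{ij}-\lambda)f+\int(g_ig_jf^+-f)d\nu,\label{Lij}\\
&\cB_jf=(b_0+c_{0j})f+d_0vf_v+\int g_0g_jf^+d\nu,\qquad \cD f=c_{00}f+\int g_0^2f^+d\nu.
\end{align}
Let $z=(x,l,1)^\top$, and let $G,Q$ be the symmetric matrices with $\ell_1(x)=z^\top Gz$ and $\ell_2(x)=z^\top Qz$. We seek a symmetric $3\times3$ matrix function $P(t,v)$ with $P(T,\cdot)=G$ such that
\begin{align}
&\cL_{11}P_{11}-\frac{(\cB_1P_{11})^2}{\cD P_{11}}+\lambda\beta_2^2=0,\label{e1}\\
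&(\cL_{12}+k_1\cB_2)P_{12}+\xi P_{11}=0,\qquad(\cL_{13}+k_1\cB_3)P_{13}+\lambda Q_{13}=0,\label{e2}\\
&\cL_{ij}P_{ij}+h_{ij}=0,\qquad(i,j)=(2,2),(2,3),(3,3),\label{e3}
\end{align}
where
\begin{align}
&k_j=-\frac{\cB_jP_{1j}}{\cD P_{11}},&&h_{22}=2\xi P_{12}-k_2^2\cD P_{11},\label{kj}\\
&h_{23}=\xi P_{13}-k_2k_3\cD P_{11},&&h_{33}=\lambda Q_{33}-k_3^2\cD P_{11}.\notag
\end{align}
Like the system in \cite{DTW}, this one is triangular and only its first equation is nonlinear. For a solution with $P_{11}>0$, completing the square in Eq.(\ref{hjb}) gives
\begin{equation}\label{square}
\Psi[z^\top Pz](u)=(\cD P_{11})\,(u-k_1x-k_2l-k_3)^2.
\end{equation}

\begin{definition}
A solution of Eqs.(\ref{e1})--(\ref{e3}) with $P(T,\cdot)=G$ is regular on $[t_0,T]$ if it belongs to $C^{1,2}([t_0,T]\times(0,\infty))$, $P_{11}>0$, $k_1$ is bounded, and $|P_{ij}|+|k_j|\le Ce^{Cv}$ for all $i,j$ and some constant $C$.
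\end{definition}

Finally, put $\varrho=2\sigma_V\rho_{LV}-\kappa$ and $\triangle=\varrho^2-2\sigma_V^2$. Let $B$ solve
\begin{equation}\label{ric}
B'=\tfrac12\sigma_V^2B^2+\varrho B+1,\qquad B(0)=0.
\end{equation}
This function is strictly increasing. Its explosion time is (compare \cite{AP,KR})
\begin{equation}
T^*=\begin{cases}
\infty,&\varrho\le-\sqrt2\sigma_V,\\[1mm]
\dfrac2{\sqrt{-\triangle}}\Big(\dfrac\pi2-\arctan\dfrac{\varrho}{\sqrt{-\triangle}}\Big),&|\varrho|<\sqrt2\sigma_V,\\[3mm]
2/\varrho,&\varrho=\sqrt2\sigma_V,\\[1mm]
\dfrac1{\sqrt\triangle}\ln\dfrac{\varrho+\sqrt\triangle}{\varrho-\sqrt\triangle},&\varrho>\sqrt2\sigma_V.
\end{cases}
\end{equation}
For $0\le r-t<T^*$ set
\begin{align*}
&\Theta(t,r,v)=B(r-t)v+\int_t^rF(s,B(r-s))ds,\\
&F(s,b)=2b_2+\sigma_{LS}^2+\sigma_\Pi^2+\kappa\delta b+\int(g_2^2e^{b\eta_V}-1)d\nu.
\end{align*}
We will see that $\E[L^2(r)]=l^2e^{\Theta(t,r,v)}$.

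\begin{theorem}\label{main}
(Main result) Assume (A1)--(A4).

(i) Let $t_0\in[0,T)$ and $T-t_0<T^*$. Then Eqs.(\ref{e1})--(\ref{e3}) have exactly one regular solution $P$ on $[t_0,T]$. For $t\in[t_0,T]$ the value function is
\begin{equation}
\varphi(t,x,l,v)=P_{11}x^2+2P_{12}xl+P_{22}l^2+2P_{13}x+2P_{23}l+P_{33}.
\end{equation}
The optimal strategy is unique up to $dt\otimes\mathbb P$-null sets, satisfies $\E\int_t^T(u^*)^2ds<\infty$, and is given by
\begin{equation}\label{feedback}
u^*(s)=k_1(s,V(s-))X(s-)+k_2(s,V(s-))L(s-)+k_3(s,V(s-)).
\end{equation}
Moreover, there are constants $c,C>0$ such that
\begin{equation}\label{omega}
c\,\omega\le P_{11}\le C\omega,\qquad\text{where }\ \omega(t,v)=e^{-\theta^2(T-t)v}+\frac1{1+v}.
\end{equation}

(ii) If $T-t\ge T^*$, then $J(t,x,l,v;u)=\infty$ for every initial state and every admissible $u$.

(iii) If $T^*\le T$, then for every fixed initial state
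\[
\lim_{t\downarrow T-T^*}\frac{\ln\varphi(t,x,l,v)}{\Theta(t,T,v)}=1.
\]
\end{theorem}

The critical horizon depends only on $\kappa$, $\sigma_V$ and $\rho_{LV}$. The loss is finite for all horizons exactly when $\kappa\ge(\sqrt2+2\rho_{LV})\sigma_V$. When $\theta\ne0$ and $t<T$, Eq.(\ref{omega}) shows that $P_{11}$ decays like $1/v$, so it is not exponential-affine in $v$.

For $\gamma=0$ the solution is explicit, with any pattern of common shocks. In this case the quantities
\begin{align*}
&\varpi_0=c_{00}+\int g_0^2d\nu,\qquad\varpi_j=b_0+c_{0j}+\int g_0g_jd\nu,\\
&a_{ij}=b_i+b_j+c_{ij}-\lambda+\int(g_ig_j-1)d\nu,\qquad(i,j)\ne(2,2),
\end{align*}
depend on time only. Write $\mathcal S[a,h,w](t)=we^{\int_t^Ta}+\int_t^Te^{\int_t^sa}h(s)ds$.

\begin{corollary}\label{cor}
Assume (A1)--(A3), $\gamma=0$ and $T-t<T^*$. Then
\[
u^*=-\frac{\varpi_1P_{11}X(s-)+\varpi_2P_{12}L(s-)+\varpi_3P_{13}}{\varpi_0P_{11}},
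\]
and
\begin{align*}
&P_{11}=\mathcal S[a_{11}-\varpi_1^2/\varpi_0,\lambda\beta_2^2,\beta_1^2],&&P_{23}=\mathcal S[a_{23},h_{23},0],\\
&P_{12}=\mathcal S[a_{12}-\varpi_1\varpi_2/\varpi_0,\xi P_{11},0],&&P_{33}=\mathcal S[-\lambda,h_{33},G_{33}],\\
&P_{13}=\mathcal S[a_{13}-\varpi_1\varpi_3/\varpi_0,\lambda Q_{13},G_{13}],&&P_{22}=\int_t^T\Lambda(t,r)h_{22}(r)e^{\Theta(t,r,v)}dr.
\end{align*}
\end{corollary}

Both results are proved in the Appendix.

\begin{remark}
In the model of \cite{ZT}, Corollary \ref{cor} verifies the formulas of their Theorem 3.1, subject to three changes of substance. First, an inflation jump multiplies real quantities by $(1+\eta_\Pi)^{-1}$, whereas \cite{ZT} uses the Taylor polynomial $1-\eta_\Pi+\eta_\Pi^2$. Second, the rate in the constant term $P_{33}$ is $-\lambda$. Third, the horizon must be less than $T^*$. This restriction can bind within a working life. The parameters $\kappa=\sigma_V=0.1$, $\delta=0.06$ and $\rho_{LV}=0.5$ are allowed in \cite{ZT}, and they give $T^*=\pi/(\sqrt2\sigma_V)\approx22.2$ years.
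\end{remark}

\section{Conclusion}

Under (A1)--(A4) we have solved the quadratic-loss DC problem in which the stock and the salary share a Heston variance and all shocks may be common. The optimal strategy is determined by one nonlinear and two linear equations in time and variance, and it is explicit when the stock has deterministic volatility. The loss is finite exactly for horizons below $T^*$. Near $T^*$ its logarithm is asymptotic to that of the second moment of the terminal salary.

Some cases remain outside the theorem. With unbounded variance jumps or variance-dependent jump intensities, we expect the critical horizon to depend on the jump law. Without mortality and with $\theta\ne0$, our lower bound for $P_{11}$ is not available. Separate variance processes for the stock and the salary would require a gradient estimate in two space dimensions.

\bigskip
\noindent\textbf{Appendix}

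\medskip
The letters $c,C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend neither on the state nor on the truncation index $n$. We write $\sigma=\sigma_V$, and $\tau$ for $T$ minus the current time. Fix $t_0\in[0,T)$ with $T-t_0<T^*$. Steps 1--3 construct $P$, Steps 4--5 prove part (i), and Step 6 proves parts (ii) and (iii).

\medskip
\noindent\textbf{Step 1. Truncated equations and a gradient estimate.}

Let $O_n=[t_0,T)\times(1/n,n)$ and $3<q<\infty$. We use the following linear theory \cite[Chapter IV, Sections 5, 9, 10, and Lemma II.3.3]{LSU}. The equation $\cG f=h\in L^q(O_n)$, with terminal and lateral values taken from a smooth function, has a unique solution in $W^{1,2}_q(O_n)$. For zero data its norm is at most $C_n\|h\|_q$, and this norm controls H\"older norms of $f$ and $f_v$. On compact subsets of $[t_0,T]\times(1/n,n)$, the $W_q^{1,2}$ norm is controlled by the terminal datum and by bounds for $f$ and $h$ on a slightly larger set. If $h$ is H\"older continuous, the same is true of the $C^{1+\alpha/2,2+\alpha}$ norm, using the H\"older norm of $h$.

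All our linear operators have the form
\[
\cK f=\cG f+a_1f_v+a_0f+\int af^+d\nu.
\]
The coefficients are locally H\"older continuous in $(t,v)$, and the local H\"older norms of $a$ lie in $L^2(\nu)$. Let $|\cK|$ be the operator with $|a|$ in place of $a$. We consider equations $\cK f+h=0$ with $h$ locally H\"older continuous, and equations in which the left side is minimized over a bounded parameter. We write either kind as $\cG f+\mathcal F[f]=0$ and record three facts.

(a) \emph{Solvability.} Given a smooth function $f^0$, the equation has a solution in $O_n$ that is continuous on $[t_0,T]\times(0,\infty)$, equals $f^0$ outside $O_n$, and is $C^{1,2}$ on $[t_0,T]\times(1/n,n)$. Indeed, map $f$ to the solution $\tilde f$ of $\cG\tilde f=-\mathcal F[f]$ with data $f^0$. The linear theory gives, in the norm of $C^1[1/n,n]$,
\[
\|(\tilde f_1-\tilde f_2)(t)\|^q\le C_n\int_t^T\|(f_1-f_2)(s)\|^qds.
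\]
So an iterate of the map is a contraction. At the fixed point $\mathcal F[f]$ is H\"older continuous by (A2), which gives the smoothness.

(b) \emph{Comparison.} Suppose that $a\ge0$ and that $a_0+\int a\,d\nu$ is bounded on $O_n$. Let $w$ be continuous, $C^{1,2}$ in $O_n$ and nonpositive outside $O_n$. If $\cK w\ge0$ wherever $w>0$, then $w\le0$. Otherwise, at a positive maximum of $e^{Kt}w$ we would have $\cK w\le(-K+a_0+\int a\,d\nu)w<0$ for large $K$. No continuity of the coefficients is needed here, and $w$ needs to be smooth only where it is positive.

(c) \emph{Compactness.} Suppose that on each compact subset of $[t_0,T]\times(0,\infty)$, for all large $n$, the functions $f_n$ solve one fixed equation of this type with the same constant terminal value, and $f_n,\partial_vf_n$ are bounded uniformly in $n$. Then the local $W_q^{1,2}$ estimates, followed by the local Schauder estimates, yield a subsequence that converges locally in $C^{1,2}$ to a solution.

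For $\bar t<T$ and $\bar v>0$ put $\bar r=\min(1,\bar v)/2$. The \emph{cell} at $(\bar t,\bar v)$ is
\[
[\bar t,\min(\bar t+\bar r^2/\bar v,T)]\times[\bar v-\bar r,\bar v+\bar r].
\]
The next estimate uses Kruzhkov's method of doubling the space variable \cite{Kru}.

\begin{proposition}\label{grad}
Let $w$ be $C^{1,2}$ on a cell, with $w(T,\cdot)$ constant if the cell reaches $T$. Suppose that on the cell
\[
|w|\le M,\qquad|w_t+\tfrac12\sigma^2vw_{vv}|\le M\big[(1+v)(1+|w_v|)+vw_v^2\big].
\]
Then $\bar v|w_v(\bar t,\bar v)|\le C(1+\bar v)$, where $C$ depends only on $M$ and $\sigma$.
\end{proposition}

\begin{proof}
Use the variables $y=(v-\bar v)/\bar r\in[-1,1]$ and $s=(t-\bar t)\bar v/\bar r^2\in[0,S]$, where $S\le1$. On the cell, $\frac12\le v/\bar v\le\frac32$ and $\bar r(1+v)/\bar v\le\frac54$. After enlarging $M$ we therefore have
\[
|w_s+aw_{yy}|\le M(1+w_y^2),\qquad M^{-1}\le a=\frac{\sigma^2v}{2\bar v}\le M.
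\]
For $A\ge1$ let $\phi(x)=A^{-1}\ln(1+Kx)$, with $K\ge2A$ so large that $\phi(1/(2A))\ge2M$. On $[0,1/(2A)]$ we have $\phi'\ge1$ and $\phi''=-A\phi'^2$. Consider
\[
w(s,y)-w(s,y')-\phi(|y-y'|)-2M(y^2+y'^2+s)
\]
for $0\le s\le S$, $|y|,|y'|\le1$ and $|y-y'|\le1/(2A)$. A positive maximum must have $s<S$, $|y|,|y'|<1$ and $0<|y-y'|<1/(2A)$. At such a point $w_s(s,y)-w_s(s,y')\le2M$. Both $w_{yy}(s,y)$ and $-w_{yy}(s,y')$ are at most $\phi''+4M$, and $|w_y|\le\phi'+4M$ at both points. Subtracting the two values of $w_s+aw_{yy}$ gives
\[
-2M\big[1+(\phi'+4M)^2\big]\le2M+8M^2-2A\phi'^2/M.
\]
Since $\phi'\ge1$, this is impossible for a large $A$ depending only on $M$. The function is thus nonpositive. Taking $s=0$ and one of $y,y'$ equal to zero yields $|w_y(0,0)|\le K/A$. Finally, $\bar v/\bar r\le2(1+\bar v)$.
\end{proof}

\noindent\textbf{Step 2. The nonlinear equation.}

\begin{proposition}\label{nonlin}
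Eq.(\ref{e1}) has a $C^{1,2}$ solution $p$ with $p(T,\cdot)=\beta_1^2$, $c\omega\le p\le C\omega$ and $v|p_v|\le C(1+v)p$. The function $k_1=-\cB_1p/\cD p$ is bounded and locally H\"older continuous.
\end{proposition}

\begin{proof}
Let $\cH^k=\cL_{11}+2k\cB_1+k^2\cD$. Its jump kernel is $(g_1+kg_0)^2\ge0$. For $p>0$, Eq.(\ref{e1}) reads $\min_k\cH^kp+\lambda\beta_2^2=0$.

Let $f>0$ be such that $f^+/f$ lies between two positive constants. By (A2) and (A3),
\begin{equation}\label{tame}
\begin{aligned}
&\cL_{11}f=\cG f+O(f),\qquad\cB_1f=\gamma v(\theta f+\sigma\rho_{HV}f_v)+O(f),\\
&(c+\gamma^2v)f\le\cD f\le(C+\gamma^2v)f.
\end{aligned}
\end{equation}
Minimizing over $k$ and using $(x_1+x_2)^2/(y_1+y_2)\le x_1^2/y_1+x_2^2/y_2$, we get
\begin{equation}\label{low}
\cH^kf\ge\cG f-\big[C+v(\theta+\sigma\rho_{HV}f_v/f)^2\big]f\qquad\text{for all }k.
\end{equation}
For $\bar k=-\theta/\gamma$, with $\bar k=0$ if $\gamma=0$, we get
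\begin{equation}\label{up}
\cH^{\bar k}f\le\cG f-2\theta\sigma\rho_{HV}vf_v+(C-\theta^2v)f.
\end{equation}

\emph{Barriers.} Put $p^0=\beta_1^2\omega(t,v)/\omega(T,v)$, so that $\beta_1^2\omega/2\le p^0\le\beta_1^2\omega$. We construct $\underline p\le p^0\le\overline p$, both comparable to $\omega$, such that
\[
\cH^k\underline p+\lambda\beta_2^2\ge0\ \text{ for all }k,\qquad\cH^{\bar k}\overline p+\lambda\beta_2^2\le0.
\]
If $\theta=0$, Eqs.(\ref{low}) and (\ref{up}) show that $\underline p=\beta_1^2e^{-K\tau}$ and $\overline p=\beta_1^2e^{K\tau}$ work for large $K$.

If $\theta\ne0$, let $f_1=e^{-\theta^2\tau v}$ and $f_2=(1+v)^{-1}$. Then $\partial_vf_1/f_1=-\theta^2\tau$ and $\cG f_1=[\theta^2v+O(1+\tau v)]f_1$. The terms $\theta^2v$ cancel in both Eq.(\ref{low}) and Eq.(\ref{up}), and $(1+\tau v)f_1$ is bounded. Also $\cG f_2$ and $(1+v)\partial_vf_2$ are $O(f_2)$. Hence, for all $k$ and some $C_1>0$,
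\[
\cH^kf_1\ge-C,\quad\cH^kf_2\ge-C,\quad\cH^{\bar k}f_1\le C,\quad\cH^{\bar k}f_2\le C_1f_2-\theta^2.
\]
By (A4) we may take $\underline p=c(f_1+f_2)$ with small $c$. We take $\overline p=\beta_1^2f_1+Ke^{C_1\tau}f_2$ with large $K$.

\emph{Approximation.} For $n\ge2+|\bar k|$, fact (a) gives a solution $p_n$ of
\[
\min_{|k|\le n}\cH^kp_n+\lambda\beta_2^2=0\ \text{ in }O_n,\qquad p_n=p^0\ \text{ outside }O_n.
\]
Apply (b) to $p_n-\overline p$ with $k=\bar k$, and to $\underline p-p_n$ with the minimizing $k$ at each point. This yields $c\omega\le p_n\le C\omega$.

We have $|\partial_v\ln\omega|\le C$ and $|\partial_t\ln\omega|\le\theta^2v$. So $p_n^+/p_n$ lies between fixed positive constants, and the oscillation of $w=\ln p_n$ on cells is bounded uniformly. Use Eq.(\ref{low}) for an upper bound on $\cG p_n$. For a lower bound use the choice $k=0$ and $\lambda\beta_2^2\le C(1+v)p_n$. This gives
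\[
|\cG p_n|\le C(1+v+vw_v^2)p_n\qquad\text{in }O_n.
\]
Since $\cG p_n/p_n=\cG w+\frac12\sigma^2vw_v^2$, Proposition \ref{grad} applies to $w-w(\bar t,\bar v)$ on every cell in $[t_0,T]\times(1/n,n)$. Thus $v|\partial_vp_n|\le C(1+v)p_n$ on any given compact set for large $n$, with $C$ independent of that set.

By Eq.(\ref{tame}), the unconstrained minimizer $-\cB_1p_n/\cD p_n$ is then bounded there by a fixed constant. So the constraint $|k|\le n$ can be replaced by a fixed inactive one. Fact (c) gives a limit $p$ with all the stated properties.
\end{proof}

\noindent\textbf{Step 3. The linear equations.}

Set $P_{11}=p$. The jump kernels in Eq.(\ref{e2}) can be negative, so these equations need a separate argument. Introduce an index $*$ through
\[
b_*=b_1+k_1b_0,\qquad dM_*=dM_1+k_1dM_0,\qquad g_*=g_1+k_1g_0.
\]
Define $c_{*j}$, $c_{**}$ and $d_*$ from $M_*$ as before, and extend Eq.(\ref{Lij}) to this index. Then $\cL_{*j}=\cL_{1j}+k_1\cB_j$ for $j=2,3$, and $\cL_{**}p=\cH^{k_1}p\le0$. Put
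\[
\chi_*=\sqrt p,\qquad\chi_2=e^{B(\tau)v/2},\qquad\chi_3=1.
\]
Write $f\preceq\chi$ if $|f|\le C(1+v)^m\chi$ for some $C$ and $m$. By Proposition \ref{nonlin}, $1\preceq p\preceq1$ and $1\preceq\cD p\preceq1$.

\begin{proposition}\label{lin}
Let $i\in\{*,2,3\}$ and $j\in\{2,3\}$. Let $h\preceq\chi_i\chi_j$ be locally H\"older continuous, and let $f^0$ be a constant. Then $\cL_{ij}f+h=0$, $f(T,\cdot)=f^0$, has a $C^{1,2}$ solution with $f\preceq\chi_i\chi_j$ and $vf_v\preceq\chi_i\chi_j$.
\end{proposition}

\begin{proof}
Let $f_1,f_2$ be positive $C^{1,2}$ functions and $y=\partial_v\ln(f_1/f_2)$. Direct expansion gives
\begin{align*}
&\frac{\cL_{ii}(f_1^2)}{f_1^2}+\frac{\cL_{jj}(f_2^2)}{f_2^2}-\frac{2|\cL_{ij}|(f_1f_2)}{f_1f_2}\\
&\quad=\big[c_{ii}+c_{jj}-2c_{ij}+2(d_i-d_j)vy+\sigma^2vy^2\big]+\int\Big(|g_i|\frac{f_1^+}{f_1}-|g_j|\frac{f_2^+}{f_2}\Big)^2d\nu.
\end{align*}
The bracket is the variance rate of $dM_i-dM_j+y\sigma\sqrt v\,dW_V$. Hence the right side is nonnegative.

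Take $f_1=\chi_i$ and $f_2=(1+v)^m\chi_j$. Then $\cL_{ii}(f_1^2)\le Cf_1^2$ and $\cL_{jj}(f_2^2)\le Cf_2^2$. For the index $*$ this was noted above, and for the index $3$ it is immediate. For the index $2$, the terms of order $v$ cancel by Eq.(\ref{ric}), and the others are bounded because $B$ is bounded on $[0,T-t_0]$. It follows that $|\cL_{ij}|(f_1f_2)\le Cf_1f_2$. For large $m$ and $K$, the function $\Phi=Ke^{K\tau}f_1f_2$ therefore satisfies
\[
|\cL_{ij}|\Phi+|h|\le0,\qquad\Phi\ge|f^0|.
\]
Let $f^{(n)}$ be the solution in $O_n$ with data $f^0$ given by (a). Where $f^{(n)}\ne0$ we have $|\cL_{ij}|\,|f^{(n)}|\ge-|h|$. Applying (b) to $|f^{(n)}|-\Phi$ gives $|f^{(n)}|\le\Phi$.

On the cell at $(\bar t,\bar v)$, both $\Phi$ and $\Phi^+$ are at most $C\Phi(\bar t,\bar v)$. Here we use that $p$ is comparable to $\omega$. The coefficients of $f$ and $f_v$ in $\cL_{ij}$ are $O(1+v)$, and $\int|g_ig_j|d\nu$ is bounded, because $k_1$ is bounded. Proposition \ref{grad}, applied to $f^{(n)}/\Phi(\bar t,\bar v)$, gives $v|\partial_vf^{(n)}|\le C(1+v)\Phi$ on compact sets for large $n$. Fact (c) completes the proof.
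\end{proof}

Apply Proposition \ref{lin} to Eq.(\ref{e2}). We obtain $P_{1j}$ for $j=2,3$ with $P_{1j}\preceq\chi_j$ and $v\partial_vP_{1j}\preceq\chi_j$. Consequently $k_2,k_3$ are locally H\"older continuous and
\begin{equation}\label{kbound}
k_2\preceq\chi_2,\qquad k_3\preceq1.
\end{equation}
Then $h_{ij}\preceq\chi_i\chi_j$, so Proposition \ref{lin} also solves Eq.(\ref{e3}). We have constructed a regular solution, and it satisfies Eq.(\ref{omega}).

\medskip
\noindent\textbf{Step 4. Moments.}

High moments may be infinite on $[t_0,T]$. They are finite on short intervals whose length does not depend on the initial state.

\begin{proposition}\label{mom}
Consider a feedback of the form (\ref{feedback}) with continuous coefficients, $k_1$ bounded, and $|k_2|+|k_3|\le Ce^{Av}$ for some $A\ge1$. For each $m\ge1$ there is $h>0$ such that, from every initial point $(s,x,l,v)$,
\[
\E\sup_{s\le r\le\min(s+h,T)}\big(|X(r)|+L(r)+e^{V(r)}\big)^m<\infty.
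\]
The bound is uniform for bounded $(x,l,v)$.
\end{proposition}

\begin{proof}
Take an even integer $m'>m$ and $U=e^{av}[x^{m'}+e^{m'Av}(1+l^{m'})]$. The control is at most $C(|x|+e^{Av}(1+l))$ in absolute value. By Eq.(\ref{state}), (A2) and Young's inequality, the generator of $(X,L,V)$ applied to $U$ is at most $C_2(1+v)U$, uniformly in $a\in[0,1]$. Put $h=1/C_2$ and $a=a(r)=1-C_2(r-s)$. Along the state process, $e^{-C_2(r-s)}U$ is then a nonnegative local supermartingale. So $\mathbb P(\sup U>y)\le eU(s)/y$, and $\sup U^{m/m'}$ is integrable.
\end{proof}

Choose $\iota_0\in(0,1]$ so small that the solution of Eq.(\ref{ric}) exists on $[-\iota_0,\iota_0]$ and satisfies $\frac12\le B'\le2$ there. Let $0\le t\le r\le T$, $\iota\ge-\iota_0$ and $r-t+\iota<T^*$. Starting from $(l,v)$ at time $t$, we have the affine transform formula (compare \cite{DPS})
\begin{equation}\label{affine}
\E\big[L^2(r)e^{B(\iota)V(r)}\big]=l^2\exp\Big\{B(r-t+\iota)v+\int_t^rF(s,B(r-s+\iota))ds\Big\}.
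\end{equation}
Indeed, by It\^o's formula and Eq.(\ref{ric}), the right side evaluated along $(t,L(t),V(t))$ is a positive local martingale. By Proposition \ref{mom} with zero feedback, it is a true martingale on intervals of a fixed short length, from any initial state. The Markov property then gives Eq.(\ref{affine}).

Now let $-\iota_0<\iota<0$ and $r-t\le\iota_0$. Differentiate Eq.(\ref{affine}) in $\iota$, and use $\partial_bF\ge\kappa\delta$ and $\frac12\le B'\le2$. This gives
\begin{equation}\label{tilt}
\E\big[V(r)L^2(r)e^{B(\iota)V(r)}\big]\ge\tfrac14\kappa\delta(r-t)\,\E\big[L^2(r)e^{B(\iota)V(r)}\big].
\end{equation}

\noindent\textbf{Step 5. Verification.}

Let $P$ be any regular solution and $\psi=z^\top Pz$. For a wealth process $X$, abbreviate $\psi(r,X(r),L(r),V(r))$ by $\psi^X(r)$. We use the orthogonality argument familiar from quadratic hedging, see \cite{CK07}, on short intervals.

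\begin{proposition}\label{ver}
For each $q\in(1,2]$ there is $h>0$ with the following property. Let $t_0\le s<s'\le\min(s+h,T)$, and let $X$ be the wealth under a predictable strategy $u$. Let $A\in\mathscr F_s$ be a set on which $(X(s),L(s),V(s))$ is bounded, and suppose that $\E[1_A(\int_s^{s'}u^2dr)^{q/2}]<\infty$. Let $\widetilde X$ start from $X(s)$ and follow the feedback (\ref{feedback}), and put $D=X-\widetilde X$. Then on $A$,
\begin{align}
&\E\Big[\int_s^{s'}\Lambda(s,r)\lambda\ell_2(X)dr+\Lambda(s,s')\psi^X(s')\,\Big|\,\mathscr F_s\Big]\notag\\
&\quad=\psi^X(s)+\E\Big[\int_s^{s'}\Lambda(s,r)\lambda\beta_2^2D^2dr+\Lambda(s,s')P_{11}(s',V(s'))D^2(s')\,\Big|\,\mathscr F_s\Big].\label{step}
\end{align}
Both sides may be $+\infty$.
\end{proposition}

\begin{proof}
All norms are taken on $A$, and suprema over $[s,s']$. Let $\tilde u$ be the control of $\widetilde X$ and $w=u-\tilde u$. Then $dD=D(r-)dR_1+w\,dR_0$ and $D(s)=0$. Fix $q'\in(1,q)$ and $h\le1$. The coefficients of $R_1$ do not depend on $V$. The Burkholder-Davis-Gundy inequality with the predictable bracket, which is valid for $q'\le2$, gives after localization
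\[
\|\sup|D|\|_{q'}\le C\sqrt h\,\|\sup|D|\|_{q'}+C\Big\|\sup(1+V)\Big(\int_s^{s'}w^2dr\Big)^{1/2}\Big\|_{q'}.
\]
For small $h$ the last term is finite, by H\"older's inequality and Proposition \ref{mom}. Taking also $C\sqrt h\le\frac12$, we obtain $\sup|D|\in L^{q'}$.

The strategy $\tilde u+\epsilon w$ has wealth $\widetilde X+\epsilon D$. By It\^o's formula and Eq.(\ref{square}),
\[
N^\epsilon=\Lambda(s,\cdot)\psi^{\widetilde X+\epsilon D}+\int_s^\cdot\Lambda(s,r)\big[\lambda\ell_2(\widetilde X+\epsilon D)-\epsilon^2(\cD P_{11})(w-k_1D)^2\big]dr
\]
is a local martingale for each $\epsilon$. Since $\psi$ and $\ell_2$ are quadratic in $x$,
\[
\tfrac12(N^1-N^{-1})=\Lambda(s,\cdot)\psi_x(\cdot,\widetilde X,L,V)D+\int_s^\cdot\Lambda(s,r)\lambda\ell_2'(\widetilde X)D\,dr.
\]
The functions $\psi$ and $\psi_x$ are bounded by polynomials in $(|x|,l,e^v)$. Decrease $h$, depending only on $q'$, $P$ and the model. By Proposition \ref{mom} and H\"older's inequality, $N^0$ and $N^1-N^{-1}$ then have integrable suprema on $A$, so they are martingales there.

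The random variable on the left of Eq.(\ref{step}) is the sum of $N^0(s')$, $\frac12(N^1-N^{-1})(s')$ and the nonnegative random variable on the right. Taking conditional expectations proves the identity.
\end{proof}

\emph{Proof of Theorem \ref{main}(i).} By Proposition \ref{mom}, the feedback strategy $u^*$ satisfies the hypothesis of Proposition \ref{ver} on short intervals, and for it $D=0$. Backward induction over a fine partition gives $\psi\ge0$ and $\psi=J(\cdot\,;u^*)$.

For an admissible $u$, let the sets $A$ increase to $\Omega$ and iterate Eq.(\ref{step}). All terms are nonnegative, so we obtain
\begin{equation}\label{dpp}
J(t,x,l,v;u)\ge\Lambda(t,s)\E[\psi^X(s)],\qquad\max(t,t_0)\le s\le T.
\end{equation}
This holds also when $t<t_0$. For $t\ge t_0$ and $s=t$ it gives $J(\cdot\,;u)\ge\psi$.

Let $P'$ be another regular solution. Its feedback also satisfies the hypothesis of Proposition \ref{ver} on short intervals. Backward induction gives $z^\top Pz\le z^\top P'z$, and symmetry gives $P=P'$. So $P$ is the solution constructed in Steps 2 and 3.

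Next we show that $u^*$ is square integrable. Choose $\epsilon>0$ with $T-t_0+\epsilon<T^*$. Since $B$ is strictly increasing, $(1+v)^m\chi_2^2\le C_me^{B(\tau+\epsilon)v}$ for every $m$. Eq.(\ref{affine}) and the boundedness of the polynomial moments of $V$ give
\begin{equation}\label{weights}
\sup_{t\le s\le T}\E\big[(1+V(s))^m\big(1+\chi_2^2(s,V(s))L^2(s)\big)\big]<\infty.
\end{equation}
In view of Eq.(\ref{kbound}) and the boundedness of $k_1$, it remains to check that $\E\int_t^TX^2ds<\infty$ under $u^*$. If $\theta\ne0$, this follows from (A4) and $J(\cdot\,;u^*)<\infty$. If $\theta=0$, then $P_{11}\ge c$, and the bounds of Step 3 give
\[
\psi\ge cx^2-C(1+v)^m(1+\chi_2^2l^2).
\]
By Eq.(\ref{step}) with $D=0$, $\E[\psi^X(s)]$ is bounded in $s$. So Eq.(\ref{weights}) gives the claim. Hence $u^*$ is admissible and optimal, and $\varphi=\psi$.

Finally, let $u$ be optimal. Then the last term of Eq.(\ref{step}) vanishes on every interval of every fine partition. Since $P_{11}>0$, the wealth under $u$ agrees with the wealth under $u^*$ at all partition points, and hence at all times. Thus $\int(u-u^*)dR_0=0$. Taking the expected quadratic variation gives
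\[
\E\int_t^T(u-u^*)^2\Big(c_{00}+\int g_0^2d\nu\Big)ds=0,
\]
so $u=u^*$ by (A3). \hfill$\square$

\medskip
\emph{Proof of Corollary \ref{cor}.} Let $\gamma=0$. On functions of time only, $\cB_j$ and $\cD$ act as multiplication by $\varpi_j$ and $\varpi_0$, and $\cL_{ij}=\partial_t+a_{ij}$ for $(i,j)\neq(2,2)$. This gives the five formulas involving $\mathcal S$. By Eq.(\ref{ric}), $\cL_{22}[\Lambda(\cdot,r)e^{\Theta(\cdot,r,\cdot)}]=0$. Duhamel's principle, used as in \cite{ZT}, gives the formula for $P_{22}$. These functions form a regular solution, so Theorem \ref{main}(i) applies. \hfill$\square$

\medskip
\noindent\textbf{Step 6. The critical horizon.}

Assume now that $T^*\le T$. Since $T^*-\tau=\int_{B(\tau)}^\infty(\frac12\sigma^2b^2+\varrho b+1)^{-1}db$, we have
\begin{equation}\label{blow}
B(\tau)\sim\frac2{\sigma^2(T^*-\tau)},\qquad B'(\tau)=O\big((T^*-\tau)^{-2}\big)\qquad\text{as }\tau\uparrow T^*.
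\end{equation}
The next bound measures the part of the last contributions that cannot be hedged.

\begin{proposition}\label{lower}
There are constants $a,c,C>0$ and $h\in(0,T^*)$, with $2ah\le\iota_0$, such that for all $t\in[0,T-h]$, all initial states and all admissible $u$,
\[
J(t,x,l,v;u)\ge c\int_0^{h/2}\tau^2I(\tau)d\tau-C,\qquad I(\tau)=\E\big[L^2(T-\tau)e^{-a\tau V(T-\tau)}\big].
\]
\end{proposition}

\begin{proof}
Put $\Gamma=\xi\tau L$ and $Y=X+\Gamma$. Then $Y(T)=X(T)$, and the contribution cancels in
\[
dY=Y(r-)dR_1+u\,dR_0+\Gamma(r-)(dR_2-dR_1).
\]
Let $\Sigma$ be the variance rate of the continuous part of $Y$ plus
\[
\int\big[Y(g_1-1)+ug_0+\Gamma(g_2-g_1)\big]^2d\nu.
\]
Keeping only $W_H$ and $W_L$, we see that $\Sigma\ge(1-\rho_{HL}^2)v\Gamma^2$. Also $\sqrt\Sigma$ is a seminorm in $(Y,u,\Gamma)$, so (A3) gives
\[
\sqrt{c+\gamma^2v}\,|u|\le\sqrt\Sigma+C\sqrt{1+v}\,(|Y|+\Gamma).
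\]
Let $a\ge1$ and $a\tau\le1$. Write the drift of $e^{-a\tau V}Y^2$ as $e^{-a\tau V}\mu$. It\^o's formula gives the first inequality below. The second follows from the two bounds just stated and Young's inequality:
\begin{align*}
\mu&\ge avY^2+e^{-\bar\eta}\Sigma-C|Y|\big[(1+v)(|Y|+\Gamma)+(1+\gamma v)|u|\big]\\
&\ge avY^2+2c_1v\Gamma^2-C(1+v)|Y|(|Y|+\Gamma).
\end{align*}
Here $c_1=\frac14e^{-\bar\eta}(1-\rho_{HL}^2)>0$, and $C$ does not depend on $a$. Use Young's inequality once more, and fix $a$ large enough to absorb all multiples of $vY^2$. For every $\epsilon>0$ there is then $C_\epsilon$ with
\begin{equation}\label{drift}
\mu\ge(c_1v-\epsilon)\Gamma^2-C_\epsilon Y^2.
\end{equation}

Start at time $s=T-h$ from any state and use $u^*$. Choose $h\le\min(T-t_0,\iota_0/(2a))$ so small that $Y^2$ and $\mu$ have integrable suprema on $[s,T]$. By Proposition \ref{mom}, $h$ can be chosen independently of the state. Put $\epsilon=c_1\kappa\delta h/16$. For $0<\tau\le h/2$ we can write
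\begin{equation}\label{iota}
-a\tau=B(\iota)\qquad\text{with }-\iota_0<-2a\tau\le\iota<0.
\end{equation}
At time $T-\tau$, Eq.(\ref{tilt}) therefore gives
\[
\E[(c_1V-\epsilon)L^2e^{-a\tau V}]\ge\epsilon\,\E[L^2e^{-a\tau V}].
\]
Apply It\^o's formula to $e^{-C_\epsilon\tau-a\tau V}Y^2$ on $[T-h/2,T]$. Use Eq.(\ref{drift}) and drop the nonnegative initial term. We find
\[
\E[X^2(T)]\ge\epsilon\xi^2e^{-C_\epsilon h}\int_0^{h/2}\tau^2\,\E\big[L^2(T-\tau)e^{-a\tau V(T-\tau)}\big]d\tau.
\]
Since $\ell_1(x)\ge\frac12\beta_1^2x^2-C$, this proves the asserted bound for $\psi(s,\cdot)=J(s,\cdot\,;u^*)$. Eq.(\ref{dpp}) and the Markov property of $(L,V)$ extend it to all $t\le s$ and all admissible $u$.
\end{proof}

\emph{Proof of Theorem \ref{main}(ii).} Let $t_1=T-T^*\ge t$. Condition on $\mathscr F_{t_1}$ and use Eq.(\ref{affine}) with $r=T-\tau$ and $\iota$ from Eq.(\ref{iota}). The function $F$ is bounded below for $b\ge B(-\iota_0)$. By Eq.(\ref{blow}), for all small $\tau$,
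\[
I(\tau)\ge c\,\E\big[L^2(t_1)e^{B(T^*-(1+2a)\tau)V(t_1)}\big]\ge c\,\E\big[L^2(t_1)e^{cV(t_1)/\tau}\big].
\]
Both $L(t_1)$ and $V(t_1)$ are positive almost surely, and $\tau^2e^{y/\tau}$ is not integrable at zero for any $y>0$. Tonelli's theorem and Proposition \ref{lower} give $J=\infty$. \hfill$\square$

\medskip
\emph{Proof of Theorem \ref{main}(iii).} Here constants may depend on the fixed state $(x,l,v)$, but not on $t$. Put $\Delta=T^*-(T-t)$, let $\Delta\downarrow0$, and write $\Theta=\Theta(t,T,v)$. By Eq.(\ref{blow}), $\Theta\ge c/\Delta$ for small $\Delta$.

For the upper bound take $u=0$. Gronwall's inequality gives $\E[X^2(r)]\le C(1+\int_t^T\E[L^2(s)]ds)$. Since $B\ge0$ on $[0,T^*)$, Eq.(\ref{affine}) gives $\E[L^2(T)\mid\mathscr F_s]\ge cL^2(s)$. Hence $\varphi\le C(1+e^\Theta)$.

For the lower bound let $0<\tau\le\Delta^3$, with $\iota$ as in Eq.(\ref{iota}). On $[-\iota_0,T-t]$ we have $B'\le C\Delta^{-2}$. Thus
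\[
B(T-\tau-s+\iota)\ge B(T-s)-C\Delta,\qquad t\le s\le T-\tau.
\]
The function $F$ is increasing in $b$, and $F(s,b-\epsilon)\ge e^{-\epsilon\bar\eta}F(s,b)-C$ for $b\ge0$ and $0\le\epsilon\le1$. The interval $[T-\tau,T]$ contributes a bounded amount to $\Theta$. So Eq.(\ref{affine}) yields $\ln I(\tau)\ge e^{-C\Delta}\Theta-C$. By Proposition \ref{lower},
\[
\varphi\ge c\,\Delta^9\exp\big(e^{-C\Delta}\Theta\big)-C.
\]
Since $|\ln\Delta|=o(\Theta)$, the two bounds show that $\ln\varphi/\Theta\to1$. \hfill$\square$

\begin{thebibliography}{99}

\bibitem{AP}
Andersen, L.B.G.; Piterbarg, V.V. Moment explosions in stochastic volatility models. Finance and Stochastics, \textbf{2007}, 11, 29--50.

\bibitem{CK07}
\v{C}ern\'y, A.; Kallsen, J. On the structure of general mean-variance hedging strategies. Annals of Probability, \textbf{2007}, 35, 1479--1531.

\bibitem{CK08}
\v{C}ern\'y, A.; Kallsen, J. Mean-variance hedging and optimal investment in Heston's model with correlation. Mathematical Finance, \textbf{2008}, 18, 473--492.

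\bibitem{DTW}
De Franco, C.; Tankov, P.; Warin, X. Numerical methods for the quadratic hedging problem in Markov models with jumps. arXiv:1206.5393, \textbf{2012}.

\bibitem{Ding}
Ding, K.; Wen, J.; Xiong, J.; Zhang, X. Stochastic Riccati equations with jumps for indefinite linear-quadratic control: A stochastic value-flow approach. arXiv:2605.13204, \textbf{2026}.

\bibitem{DG}
Dro, S.B.; Gnabeyeu, E. On explicit solutions to a class of quadratic BSDEJs driven by affine Volterra processes with jumps and applications. arXiv:2604.01300, \textbf{2026}.

\bibitem{DPS}
Duffie, D.; Pan, J.; Singleton, K. Transform analysis and asset pricing for affine jump-diffusions. Econometrica, \textbf{2000}, 68, 1343--1376.

\bibitem{Feng}
Feng, Y.; Li, W.; Xu, M.; Wei, P. Optimal life insurance decision in mean-variance DC management with mortality improvements. arXiv:2608.04532, \textbf{2026}.

\bibitem{Guan}
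Guan, G.; Liang, Z. Optimal management of DC pension plan in a stochastic interest rate and stochastic volatility framework. Insurance: Mathematics and Economics, \textbf{2014}, 57, 58--66.

\bibitem{JMSS}
Jeanblanc, M.; Mania, M.; Santacroce, M.; Schweizer, M. Mean-variance hedging via stochastic control and BSDEs for general semimartingales. Annals of Applied Probability, \textbf{2012}, 22, 2388--2428.

\bibitem{KV}
Kallsen, J.; Vierthauer, R. Quadratic hedging in affine stochastic volatility models. Review of Derivatives Research, \textbf{2009}, 12, 3--27.

\bibitem{KR}
Keller-Ressel, M. Moment explosions and long-term behavior of affine stochastic volatility models. Mathematical Finance, \textbf{2011}, 21, 73--98.

\bibitem{KK}
Korn, R.; Kraft, H. On the stability of continuous-time portfolio problems with stochastic opportunity set. Mathematical Finance, \textbf{2004}, 14, 403--414.

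\bibitem{Kru}
Kruzhkov, S.N. Nonlinear parabolic equations with two independent variables. Trudy Moskovskogo Matematicheskogo Obshchestva, \textbf{1967}, 16, 329--346.

\bibitem{LSU}
Ladyzhenskaya, O.A.; Solonnikov, V.A.; Ural'tseva, N.N. {\it Linear and Quasi-linear Equations of Parabolic Type}; American Mathematical Society: Providence, \textbf{1968}.

\bibitem{Sun}
Sun, J.; Li, Z.; Zeng, Y. Precommitment and equilibrium investment strategies for defined contribution pension plans under a jump-diffusion model. Insurance: Mathematics and Economics, \textbf{2016}, 67, 158--172.

\bibitem{Zeng}
Zeng, Y.; Li, D.; Chen, Z.; Yang, Z. Ambiguity aversion and optimal derivative-based pension investment with stochastic income and volatility. Journal of Economic Dynamics and Control, \textbf{2018}, 88, 70--103.

\bibitem{ZDM}
Zhang, F.; Dong, Y.; Meng, Q. Backward stochastic Riccati equation with jumps associated with stochastic linear quadratic optimal control with jumps and random coefficients. SIAM Journal on Control and Optimization, \textbf{2020}, 58, 393--424.

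\bibitem{ZhangGuo}
Zhang, X.; Guo, J. Optimal defined contribution pension management with salary and risky assets following jump diffusion processes. East Asian Journal on Applied Mathematics, \textbf{2020}, 10, 22--39.

\bibitem{ZT}
Zhang, X.; Tian, L. Optimal defined contribution pension management with jump diffusions and common shock dependence. arXiv:2103.02239, \textbf{2021}.

\end{thebibliography}
\end{document}
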